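# A Law of the Iterated Logarithm for Monotone Stochastic Convex Optimization with Bandit Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

A seller who promises to move prices in only one direction cannot undo a move past the optimal price. Salem, Gupta and Kamble showed that such a seller can still learn a smooth, strongly concave revenue curve from noisy bandit feedback, with regret $O(\sqrt T\log^2T)$. Their algorithm needs the horizon $T$ and the strong concavity parameter.

We give a monotone algorithm that needs neither. With probability $1-\delta$, it never passes the optimum and has regret $O(\sqrt{T(\log\log T+\log(1/\delta))})$ for all $T$ simultaneously. Both logarithmic terms are necessary. For noise level $\sigma$ and condition number $\kappa$, we show that the best possible coefficient of $\sqrt{T\log\log T}$ is $\Theta(\sigma\kappa^{3/2})$, and that it equals $(1+o(1))\sqrt{10}\,\sigma\kappa^{3/2}$ as $\kappa\to\infty$. Without strong concavity, the same algorithm has regret $\tilde O(T^{4/5})$, and this exponent is optimal when the horizon is unknown.

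## 1 Introduction

Customers compare their prices with those offered to others, so price experiments can look unfair. One remedy is to require that prices be monotone over time [3]. Salem, Gupta and Kamble [1] studied this requirement for an unknown $\alpha$-strongly convex, $\beta$-smooth cost (negative revenue) observed with noise. Their main theorem [1, Theorem 3] gives regret $O(\sqrt T\log^2T)$, using an algorithm that overshoots the optimum with probability $O(1/T)$.

That guarantee concerns one horizon, fixed in advance, whereas a seller seldom knows how long a product will be sold. The usual solution is to restart with a doubled horizon, but monotonicity forbids restarts. Chen [4] pointed out this obstacle for monotone unimodal bandits and left unknown horizons open.

We determine the optimal regret for an unknown horizon in the model of [1]. With $\kappa=\beta/\alpha$, it is
$$\sigma\sqrt{10\,\kappa^3\,T\log\log T},$$
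up to a factor that lies between two absolute constants and tends to $1$ as $\kappa\to\infty$. Monotonicity therefore has a real cost here, since unconstrained algorithms attain $O(\sqrt T)$ [7]. For a known horizon, our result lowers the bound of [1] to $O(\sqrt{T\log T})$ with the same overshoot probability. This is optimal for that overshoot probability.

Our algorithm advances in short steps and certifies that each step is safe. Most steps are certified by a cheap test that reuses observations from many earlier prices. An expensive two-point secant estimate is taken only when this test is inconclusive. The lower bound rests on a matching obstacle: at every scale, the cost may suddenly curve at rate $\beta$ and reach its minimum early. An algorithm that moves too fast risks missing this at each scale, and these risks are not summable. Table 1 lists the results.

Section 2 reviews related work and Section 3 sets up the model. Section 4.1 presents the algorithm and the main upper bound, and Section 4.2 proves the lower bounds. Section 5 drops strong convexity, and Section 6 lists open questions.

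| Smooth costs | Horizon | Overshoot probability | Earlier bound | This paper |
|---|---|---|---|---|
| strongly convex | known | $O(1/T)$ | $O(\sqrt T\log^2T)$ [1] | $\Theta(\sqrt{T\log T})$ |
| strongly convex | unknown | fixed $\delta$ | none | $\Theta(\sigma\kappa^{3/2}\sqrt{T\log\log T})$, constant $\to\sqrt{10}$ |
| convex | unknown | fixed $\delta\le1/4$ | none | $\tilde\Theta(T^{4/5})$ |

Table 1: Regret of monotone algorithms. The first row concerns expected regret. The upper bounds in the other rows hold for all $T$ with probability $1-\delta$. The lower bounds use Gaussian noise.

## 2 Related Work

**Monotone decisions in online learning.** The closest work is [1] and its journal version [2]. The latter obtains $\tilde O(\sqrt T)$ regret under the Polyak–Łojasiewicz (PL) inequality and treats several groups of customers. From these papers we take the idea of certifying a move by a secant and smoothness, and of shrinking the lag as the slope flattens. Chen [4] and Jia, Li and Ravi [5] obtained the rate $\tilde\Theta(T^{3/4})$ for Lipschitz unimodal rewards, and [6] treats parametric demand. These results assume a known horizon. Our lower bounds borrow from [4] the device of comparing two instances only until the price crosses a given level.

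**Stochastic convex optimization.** Without monotonicity, expected regret is $O(\sqrt T)$ for smooth, strongly convex costs [7] and $\tilde O(\sqrt T)$ for Lipschitz convex costs [8]. Restarts are allowed there, so an unknown horizon costs only a constant factor.

**Sequential and nonparametric inference.** Iterated-logarithm lower bounds go back to Farrell [9], and also arise in best-arm identification [10] and time-uniform estimation [11]. We use the same principle, that error probabilities must be summable over scales, together with a change of measure in the style of Lai and Robbins [12]. The weights of our test are matched to a least favorable perturbation, an idea from optimal recovery [13] and shape-restricted confidence bands [14].

## 3 Problem Formulation and Preliminaries

**Problem Formulation.** In round $t$, a possibly randomized algorithm chooses $x_t\in[0,D]$ with $x_t\ge x_{t-1}$ and observes $f(x_t)+\varepsilon_t$. Given the past and $x_t$, the noise is sub-Gaussian with variance proxy $\sigma^2$, meaning that $\mathbb E e^{\ell\varepsilon_t}\le e^{\ell^2\sigma^2/2}$ for all real $\ell$. The bounded noise of [1] satisfies this with $\sigma=1/2$. *Gaussian noise* means i.i.d. $N(0,\sigma^2)$ noise.

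Let $x^*$ be the smallest minimizer of $f$, and write
$$\Delta(x)=f(x)-f(x^*),\qquad s(x)=-f'(x),\qquad R_T=\sum_{t\le T}\Delta(x_t).$$
The regret $R_T$ is a random variable. An algorithm *overshoots* if some $x_t>x^*$. It is *horizon-free* if it runs forever without being given $T$.

**Definition 1** (cost classes). Fix $0<d<D$ and $0<\alpha\le\beta$, and let $\kappa=\beta/\alpha$.

- $\mathcal C$ is the set of convex $f$ with $\beta$-Lipschitz derivative and $x^*\in[d,D)$.
- $\mathcal C_\alpha$ is the set of $f\in\mathcal C$ satisfying the PL inequality $s^2\ge2\alpha\Delta$.
- $\mathcal S_\alpha$ is the set of $\alpha$-strongly convex $f\in\mathcal C$. It is contained in $\mathcal C_\alpha$.

The margin $d$ also appears in [1], whose proof assumes $x^*>1/\log T$. For horizon-free algorithms, both a margin and a positive failure probability are unavoidable (Appendix B).

**Preliminaries.** We use two standard facts, proved in Appendix A.

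**Lemma 1.** *For $f\in\mathcal C$, the function $s$ is positive and nonincreasing on $[0,x^*)$, and $s(x)\le\beta(x^*-x)$ there. If $f\in\mathcal C_\alpha$, then for $x<x^*$,*
$$s(x)\ge\alpha(x^*-x)\qquad\text{and}\qquad\int_0^xs(y)^{-5}dy\le\frac1{16\alpha^3\Delta(x)^2}.$$

**Lemma 2.** *Let $\xi_1,\dots,\xi_n$ be adapted and conditionally sub-Gaussian with deterministic variance proxies $\sigma_j^2$. For deterministic weights $w_j$ and $x,L>0$,*
$$\mathbb P\Big(\sum_jw_j\xi_j>x\Big)\le\exp\Big(-\frac{x^2}{2\sum_jw_j^2\sigma_j^2}\Big),\qquad\mathbb P\Big(\sum_j\frac{\xi_j^2}{\sigma_j^2}>4(n+L)\Big)\le\Big(\frac{\sqrt2}e\Big)^ne^{-L}.$$

## 4 The Strongly Convex Case

### 4.1 Window Tests in the Strongly Convex Case

An informal calculation motivates the design. Suppose the slope is $-s$. If the cost begins to curve at rate $\beta$, it bottoms out after a distance $s/\beta$. With $n$ samples per unit of price, the information that can reveal this in time is
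$$\frac n{2\sigma^2}\int_0^{s/\beta}\Big(\frac{\beta y^2}2\Big)^2dy.$$
An error probability of $e^{-L}$ thus calls for $n=40\sigma^2\beta^3L/s^5$. We build a test that works at essentially this sampling density.

Fix an integer $m\ge3$, which controls how close we come to the constant $40$. Set
$$W=m^2,\quad H=m^3,\quad K=W+2H,\quad\mu=W+m+1,\quad S_p=\sum_{l=1}^Wl^p,\quad G=\frac{S_4}{2S_2},$$
$$q=1-\frac1m,\qquad a=\frac{40(1+9/m)}{(1-2/m)^2W^5}<1.$$
For $v=(v_0,\dots,v_K)$, define the affine statistic
$$\Psi(v)=\frac1H\sum_{l=1}^H(2v_{W+l}-v_{W+2l})-\sum_{l=1}^W\frac{l^2}{S_2}(v_{W-l}+\mu l),$$
and let $\nu$ be the Euclidean norm of its linear part. Here $v_j$ will be the rescaled cost $j$ steps ago. The first sum extrapolates old values to estimate $v_W$. The second checks that the cost has kept falling since then.

**Lemma 3.** *Let $f\in\mathcal C$, $u>0$, $Ku\le x\le x^*$, and $v_j=f(x-ju)/(\beta u^2)$.*

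1. *If $x^*\le x+(m+1)u$, then $\Psi(v)\le-G$.*
2. *If $s(x)\ge\mu\beta u$ and $s(x-Ku)-s(x)\le\beta u/6$, then $\Psi(v)\ge-G/m$.*
3. *We have $aG^2/\nu^2\ge2/(1-2/m)^2$.*

**Proof of Lemma 3.** For part 1, convexity gives $2v_{W+l}-v_{W+2l}\le v_W$. By Lemma 1, $s(x-yu)\le\beta u(y+m+1)$, so
$$v_W-v_{W-l}\le\int_{W-l}^W(y+m+1)\,dy=\mu l-\frac{l^2}2.$$
The weights $l^2/S_2$ sum to one, so $\Psi(v)\le-S_4/(2S_2)=-G$.

For part 2, the hypotheses give $v_W-v_{W-l}\ge\mu l$ and $v_W-2v_{W+l}+v_{W+2l}\le l/6$. Hence $\Psi(v)\ge-H/6$. By Cauchy–Schwarz, $S_2^2\le WS_4$, so $G\ge S_2/(2W)\ge W^2/6=mH/6$.

For part 3, the two sums in $\Psi$ involve disjoint coordinates, and the coefficients of the first have norm at most $3/\sqrt H$. Thus
$$\nu^2\le\frac9H+\frac{S_4}{S_2^2}\le\Big(1+\frac9m\Big)\frac{S_4}{S_2^2}.$$
Since $S_4\ge W^5/5$, we get $G^2/\nu^2\ge W^5/(20(1+9/m))$. ∎

**Algorithm 1: Windowed Descent**

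*Input:* $\beta,\sigma,d$, a confidence level $\delta\in(0,1)$, and $m$.

Set $z_1=0$ and the initial lag $u_1=d/m$. For steps $i=1,2,\dots$:

1. Let $L_i=(1+1/m)\log i+\log(10m/\delta)$ and $N_i=\sigma^2L_i/(\beta^2u_i^4)$.
2. Play $z_i$ for $\lceil aN_i\rceil$ rounds. Let $\hat v_i$ be the average observation divided by $\beta u_i^2$.
3. *(Window test.)* If $i>K$, $u_{i-K}=u_i$ and $\Psi(\hat v_i,\hat v_{i-1},\dots,\hat v_{i-K})>-2G/m$, declare the step *cleared* and go to line 5.
4. *(Audit.)* Play $z_i$ and then $z_i+u_i$, for $\lceil4N_i\rceil$ rounds each. Let $\hat g_i$ be the first average minus the second, divided by $\beta u_i^2$. Declare the step *cleared* if $\hat g_i\ge\mu+1$.
5. Set $z_{i+1}=z_i+u_i$. Set $u_{i+1}=u_i$ if the step was cleared, and $u_{i+1}=qu_i$ otherwise.

Any price above $D$ is replaced by $D$. The prices are monotone by construction, and neither $T$ nor $\alpha$ is used. A *phase* is a maximal run of steps with the same lag.

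**Theorem 1.** *There are an absolute constant $C$ and a constant $B=B(m,\alpha,\beta,\sigma,D)$ such that the following holds, with $\Lambda=\log(B/(d\delta))$. For every $f\in\mathcal C_\alpha$, with probability at least $1-\delta$, Algorithm 1 never overshoots and, for all $T\ge3$,*
$$R_T\le\Big(1+\frac Cm\Big)\sigma\kappa\sqrt{10\,(\kappa+Cm^{14})\,T\,(\log\log T+\Lambda)}+Bd^{-5}\Lambda.$$

We first fix an event on which all estimates are accurate, and show that there is no overshoot on it. We then show that audits are rare. This bounds the time needed to reach each price, and inverting that bound gives the regret.

**Proof of Theorem 1.** The constants $C$ and $B$ may grow from line to line. Claims 1–4 use only $f\in\mathcal C$.

Let $\xi_i$ be the noise in $\hat v_i$. Given the history before step $i$, it has variance proxy $1/(aL_i)$, which is deterministic. Put $Z_i=\sqrt{aL_i}\,\xi_i$. For every $i>K$, whether or not a window test is run, let $\zeta_i$ be the linear part of $\Psi$ applied to $(\xi_i,\dots,\xi_{i-K})$.

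**Claim 1 (accuracy).** *With probability at least $1-\delta$, all of the following hold:*

- *(a) $\zeta_i\le(1-2/m)G$ for all $i>K$;*
- *(b) in every audit, the noise in $\hat g_i$ has absolute value at most $1$;*
- *(c) $\sum_{j=i}^{i+n-1}Z_j^2\le4(n+L_i)$ for all $i,n\ge1$.*

*Proof of Claim 1.* The variable $\zeta_i$ has variance proxy $\nu^2/(aL_{i-K})$. By Lemma 2 and Lemma 3(3), (a) fails at $i$ with probability at most $e^{-L_{i-K}}$. The noise in an audit has conditional variance proxy $1/(2L_i)$, so (b) fails at $i$ with probability at most $2e^{-L_i}$. Summing Lemma 2 over $n$ shows that (c) fails at $i$ with probability at most $2e^{-L_i}$. Finally,
$$5\sum_ie^{-L_i}\le\frac{5\delta(m+1)}{10m}\le\delta.\qquad\square$$

We work on this event from now on. Put $\mu'=(\mu+2)/q=(1+O(1/m))m^2$.

**Claim 2 (overshooting and lag size).** *For every $i$, we have $z_i+mu_i\le x^*$. If step $i$ is cleared by an audit, then $s(z_i)\ge\mu\beta u_i$. If step $i$ is not in the first phase, then*
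$$s(z_i)\le\mu'\beta u_i.\tag{1}$$

*Proof of Claim 2.* The first assertion holds for $i=1$ because $d\le x^*$. Assume it up to $i$. Then no price so far has been truncated at $D$. If step $i$ is audited, convexity and (b) give
$$\frac{s(z_{i+1})}{\beta u_i}-1\le\hat g_i\le\frac{s(z_i)}{\beta u_i}+1.\tag{2}$$

If the step is not cleared, then $z_{i+1}+mu_{i+1}=z_i+mu_i\le x^*$. If it is cleared, we need $z_i+(m+1)u_i\le x^*$. When an audit clears it, (2) gives $s(z_i)\ge\mu\beta u_i$, and Lemma 1 gives $x^*-z_i\ge\mu u_i$. When the window test clears it, the opposite inequality is impossible: Lemma 3(1) and (a) would bound the statistic by $-G+(1-2/m)G=-2G/m$.

Each phase after the first follows an audit with $\hat g_j<\mu+1$. By (2), $s(z_{j+1})\le(\mu+2)\beta u_j=\mu'\beta u_{j+1}$. Since $s$ is nonincreasing, (1) holds throughout the new phase. □

**Claim 3 (cost of audits).** *Let $I$ consist of the first $n$ steps of a phase other than the first, and let $i\ge\max I$. Then*
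$$\sum_{j\in I\text{ audited}}L_j\le Cm^5(n+L_i).$$

*Proof of Claim 3.* Let $u$ be the lag of the phase, and note that $K+1\le3m^3$. The first $K$ steps and the last step of the phase contribute at most $(K+1)L_i$. At any other audited step $j$, the window test failed and the audit cleared the step. Hence $s(z_j)\ge\mu\beta u$. There are two kinds of such steps.

The first kind has $s(z_{j-K})-s(z_j)>\beta u/6$. Summed over the phase, these nonnegative differences telescope to at most $K$ times the initial value of $s$. That value is at most $\mu'\beta u$ by (1). So there are at most $6K\mu'\le Cm^5$ steps of this kind.

For the second kind, Lemma 3(2) applies, so failure of the test forces $\zeta_j\le-G/m$. Cauchy–Schwarz and Lemma 3(3) give
$$\sum_{l=j-K}^jZ_l^2\ge aL_{j-K}\frac{G^2}{m^2\nu^2}\ge\frac{2L_{j-K}}{m^2}\ge\frac{2L_j}{7m^2}.$$
The last inequality uses $L_j\le L_{j-K}+2\log(K+1)\le7L_{j-K}$. All these windows lie in $I$, and each index belongs to at most $K+1$ of them. By (c), steps of this kind contribute at most $14m^2(K+1)(n+L_i)$. □

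Call a step *early* if it is in the first phase or its lag exceeds $u^\circ=(a\sigma^2/(m\beta^2))^{1/4}$. Call it *late* otherwise. The early steps come first, and each advances the price by at least $\min(d/m,u^\circ)\ge d/B$. So there are at most $B/d$ of them, and they occupy $t_0\le Bd^{-5}\Lambda$ rounds.

**Claim 4 (travel time).** *If round $t$ belongs to a late step $i$, then*
$$t-t_0\le40\Big(1+\frac Cm\Big)\sigma^2\beta^3(L_i+Cm^{15})\int_0^{z_i}s(y)^{-5}dy+\frac{Cm^{14}\sigma^2\beta^2L_i}{s(z_i)^4}.\tag{3}$$

*Proof of Claim 4.* In a late step, $4N_j\ge aN_j\ge m$, so rounding up costs a factor of at most $1+1/m$. Applying Claim 3 to each late phase gives
$$t-t_0\le\Big(1+\frac1m\Big)\frac{\sigma^2}{\beta^2}\Big[(aL_i+Cm^5)\sum_{j<i\text{ late}}u_j^{-4}+Cm^5L_i\,u_i^{-4}\sum_{n\ge0}q^{4n}\Big].$$
The contribution of $j=i$ has been absorbed into the last term. The geometric series is at most $m$. By (1) and the monotonicity of $s$,
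$$u_j^{-4}=u_j\cdot u_j^{-5}\le(\mu'\beta)^5\int_{z_j}^{z_{j+1}}s(y)^{-5}dy,\qquad u_i^{-4}\le\frac{(\mu'\beta)^4}{s(z_i)^4}.$$
Substituting these bounds and using $a\mu'^5\le40(1+C/m)$ and $\mu'\le Cm^2$ proves (3). □

**Claim 5 (total regret).** *The bound of Theorem 1 holds for every $T\ge3$.*

*Proof of Claim 5.* We first count steps. By (1) and Lemma 1, a late phase with lag $u$ starts within $\kappa\mu'u$ of $x^*$, so it has at most $\kappa\mu'$ steps. A step of the $n$th late phase lasts at least $q^{-4(n-1)}\ge e^{(n-1)/m}$ rounds. Hence at most $2+m\log T$ late phases begin by round $T$. Every step $i$ begun by then satisfies $i\le(B/d)\log T$, so after enlarging $B$,
$$L_i+Cm^{15}\le(1+1/m)(\log\log T+\Lambda).$$

Now let round $t\le T$ belong to a late step $i$. By Claim 2, $z_i\le x_t\le x^*$, so $\Delta(x_t)\le\Delta(z_i)$. Insert Lemma 1 and $s^4\ge4\alpha^2\Delta^2$ into (3) to get
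$$(t-t_0)\Delta(x_t)^2\le X:=\frac52\Big(1+\frac Cm\Big)\sigma^2\kappa^2(\kappa+Cm^{14})(\log\log T+\Lambda).$$
The late rounds contribute at most $\sum_{n\le T}\sqrt{X/n}\le2\sqrt{XT}$. The early rounds contribute at most $\beta D^2t_0$. This proves the claim and the theorem. ∎

**Corollary 1.** *Given $T$, run Algorithm 1 with $m=3$, $\delta=1/T$ and $d=1/\log T$. On every $f\in\mathcal C_\alpha$, it overshoots with probability at most $1/T$, and $\mathbb ER_T=O(\sqrt{T\log T})$.*

**Proof of Corollary 1.** Here $\Lambda=O(\log T)$, and the failure event adds at most $\beta D^2$ to the expectation. ∎

### 4.2 Lower Bounds in the Strongly Convex Case

Throughout this subsection the noise is Gaussian. Define
$$c_\kappa=\sqrt{\frac{10\kappa^3}{1+1/(9\kappa)}}\ \ge\ 3\kappa^{3/2}.$$
The next two theorems show that both logarithmic terms in Theorem 1 are needed, each with coefficient at least $c_\kappa$.

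**Theorem 2.** *Let $0<c<c_\kappa$. There is a constant $Q$ with the following property. For every horizon-free monotone algorithm, there are $f\in\mathcal S_\alpha$ and deterministic times $T_1<T_2<\cdots$ such that, almost surely, for all large $n$,*
$$\max_{T_n/Q\le T\le T_n}\frac{R_T}{\sigma\sqrt{T\log\log T}}\ge c.$$
*In particular, $R_{T_n}/\sqrt{T_n}\to\infty$ almost surely.*

**Theorem 3.** *Let $0<c<c_\kappa$. There are a quadratic $f\in\mathcal S_\alpha$ and a constant $Q$ such that the following holds whenever $\delta\le1/Q$ and $T\ge Q\log(1/\delta)$. Suppose a monotone algorithm, which may know $T$, overshoots within $T$ rounds with probability at most $\delta$ on each member of $\mathcal S_\alpha$. Then on $f$, with probability at least $1/2$,*
$$\max_{T/Q\le t\le T}\frac{R_t}{\sigma\sqrt{t\log(1/\delta)}}\ge c.$$

Taking $\delta=1/T$ shows that the rate in Corollary 1 is optimal for its overshoot probability.

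Both theorems follow from one lemma: low regret on one function forces a chance of overshooting on a nearby function. By rescaling prices and costs, assume $\alpha=\sigma=1$ and $\beta=\kappa$. Put $\lambda=\kappa-1$. The difference between the two functions will follow the profile $\psi:[0,\infty)\to\mathbb R$ defined by
$$\psi'(z)=-1+\min\{1,\lambda(z-1)_+\},\qquad\int_1^\infty\psi(z)z^{-5}dz=0.$$

**Lemma 4.** $\int_1^\infty\psi(z)^2z^{-5}dz\le1/(2c_\kappa^2)$.

This calculation is in Appendix A. Given $c<c_\kappa$, it lets us fix $\eta\in(0,1/2)$ and $\gamma\in(0,1/4)$ such that
$$2c^2J\le1-4\gamma,\qquad\text{where }J=\int_{1-\eta}^\infty\psi(z)^2z^{-5}dz.\tag{4}$$
Let $A>1/\eta$ be a large constant, with $A\ge\max(\lambda,1/\lambda)$ if $\lambda>0$.

We use functions $f(x)=b+F(\theta-x)$, where $F(0)=F'(0)=0$, $F'$ is Lipschitz, $F''\in\{1,\kappa\}$ almost everywhere, and $F''=1$ on the negative axis. Such a function has minimizer $\theta$, and it belongs to $\mathcal S_1$ when $\theta\in[d,D)$. Call it *$r$-plain* if $F''=1$ on $(r/A,A^2r]$ and $d+Ar\le\theta<D$.

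For an $r$-plain $f$ and $\rho\in[r,Ar]$, form $F^\rho$ by raising $F''$ to $\kappa$ on $(r/A,\rho/\lambda]$, keeping the value and slope at $0$. If $\lambda=0$, let $F^\rho=F$. Define
$$f^\rho(x)=b+b_\rho+F^\rho(\theta-\rho-x),\qquad b_\rho=\rho^2\big(\psi(1)+\tfrac12\big).$$
The minimizer of $f^\rho$ is $\theta-\rho$. Write $\mathbb E_\rho$ for the average with density $1/(\rho\log A)$ on $[r,Ar]$.

Given $L>0$, set
$$T^-=\Big\lfloor\frac{c^2L}{4A^4r^4}\Big\rfloor,\qquad T^+=\Big\lfloor\frac{64c^2L}{r^4}\Big\rfloor+1.$$
We consider two events, each referring to the function that generates the data.

- $\mathcal E$: there is no overshoot by round $T^+$, and $R_T\le c\sqrt{TL}$ for all $T\in[T^-,T^+]$.
- $\mathcal O$: some round $t\in[r^{-4},T^+]$ has $\eta r<x_t-x^*\le Ar$.

**Lemma 5.** *There are $A$ and $L_0$, depending only on $c$ and $\kappa$, such that for all $L\ge L_0$, $r\le1$, $r$-plain $f$, and monotone algorithms,*
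$$\gamma\,\mathbb P_f(\mathcal E)\le e^{(1-\gamma)L}\,\mathbb E_\rho\mathbb P_{f^\rho}(\mathcal O)+e^{-\gamma^2L/4}.$$

**Proof of Lemma 5.** Constants in $O(\cdot)$ depend only on $c$ and $\kappa$, and not on $A$. Take $L_0$ large enough that $T^-\ge1$ and $T^+\ge r^{-4}$. Then $T^+/T^-\le1024A^8$. Write $y_t=\theta-x_t$ and $h_\rho(y)=(f^\rho-f)(\theta-y)$.

**Claim 6 (shape of the perturbation).** *For $y\ge0$, we have $|h_\rho(y)|=O(\rho(\rho+y))$. For $0\le y\le Ar$,*
$$|h_\rho(y)-\rho^2\psi(y/\rho)|\le2\lambda ry/A.$$

*Proof of Claim 6.* We have $h_\rho(y)=b_\rho+F^\rho(y-\rho)-F(y)$. The first bound follows from $|F'(y)|\le\kappa|y|$ and $0\le(F^\rho-F)'\le\rho$.

For the second, let $F_0(y)=y^2/2$, and define $F_1$ by $F_1(0)=0$ and $F_1'(y)=y+\min(\lambda y_+,\rho)$. Then
$$b_\rho+F_1(y-\rho)-F_0(y)=\rho^2\psi(y/\rho),$$
because the two sides agree at $y=\rho$ and have equal derivatives. On $(-\infty,Ar]$, the second derivatives of $F-F_0$ and $F^\rho-F_1$ vanish outside $(0,r/A]$ and are bounded by $\lambda$ in absolute value. Each difference therefore contributes at most $\lambda ry/A$. □

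Let $\tau$ be the first round $t\ge r^{-4}$ with $y_t<(1-\eta)\rho$, and put $V_\rho=\frac12\sum_{t<\tau}h_\rho(y_t)^2$.

**Claim 7 (low regret limits information).** *For suitable $A$ and $L_0$, on the event $\mathcal E$ we have $\tau\le T^+$ for every $\rho$, and $\mathbb E_\rho V_\rho\le(1-3\gamma)L$.*

*Proof of Claim 7.* All sums are over $t\le T^+$. On $\mathcal E$, the $y_t$ are nonnegative and nonincreasing, and $\Delta(x_t)\ge y_t^2/2$. We first show that
$$\sum_t(y_t^2-z^2)_+\le\frac{c^2L}{z^2}\qquad(0<z\le Ar).\tag{5}$$
Let $n$ be the number of nonzero terms. If $n\ge T^-$, the sum is at most $2c\sqrt{nL}-nz^2\le c^2L/z^2$. Otherwise it is at most $2c\sqrt{T^-L}\le c^2L/(Ar)^2$.

Applying (5) at $z/\sqrt2$ gives
$$\sum_{y_t\ge z}y_t^2\le\frac{4c^2L}{z^2}\qquad(0<z\le Ar).\tag{6}$$
So at most $64c^2L/r^4$ rounds have $y_t\ge r/2$. Thus $y_{T^+}<r/2$, which gives $\tau\le T^+$.

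Next, integrate (5) with respect to $z^2$ over $[r^2/4,A^2r^2]$. Combining the result with $y^4\le(y^2-r^2/4)^2+r^2y^2/2$ and (6), we get
$$\sum_{r/2\le y_t\le Ar}y_t^4\le4c^2L\log(2A)+8c^2L.\tag{7}$$

Split the rounds before $\tau$ into three groups, and apply Claim 6 to each.

- Rounds with $y_t<(1-\eta)\rho$ number at most $r^{-4}$. They contribute $O(\rho^4r^{-4})=O(A^4)$ to $V_\rho$.
- Rounds with $y_t>Ar$ contribute $O(L\rho^2/(Ar)^2)$, by (6). The average of this over $\rho$ is $O(L/\log A)$.
- In the remaining rounds, $h_\rho(y_t)^2\le\rho^4\psi(y_t/\rho)^2+O(\rho^2y_t^2/A)$. By (6) with $z=\rho/2$, the error terms sum to $O(L/A)$.

For the main terms, the substitution $z=y/\rho$ gives
$$\mathbb E_\rho\big[\rho^4\psi(y/\rho)^2\,\mathbf 1\{y\ge(1-\eta)\rho\}\big]\le\frac{Jy^4}{\log A}.$$
With (7), this yields $\mathbb E_\rho V_\rho\le2c^2JL+O(L/\log A)+O(A^4)$. By (4), it suffices to choose $A$ large and then $L_0$ large. □

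To finish, define
$$E_\rho=\{\tau\le T^+,\ y_\tau\ge0,\ V_\rho\le(1-2\gamma)L\}.$$
By Claim 7 and Markov's inequality, each trajectory in $\mathcal E$ lies in $E_\rho$ for a set of $\rho$ of probability at least $\gamma$. Hence
$$\gamma\,\mathbb P_f(\mathcal E)\le\mathbb E_\rho\mathbb P_f(E_\rho).\tag{8}$$
On $E_\rho$ we have $x_\tau-(\theta-\rho)\in(\eta\rho,\rho]$. So under $f^\rho$, the event $E_\rho$ implies $\mathcal O$.

Each price is determined by the algorithm's random seed and the earlier observations. Thus $\min(\tau,T^+)-1$ is a bounded stopping time, and $E_\rho$ is determined by that time. The likelihood ratio of $f^\rho$ to $f$ at that time is $e^{M-V}$. Here $M=\sum h_\rho(y_t)\varepsilon_t$ and $V=\frac12\sum h_\rho(y_t)^2$ are the stopped sums, and $V=V_\rho$ on $E_\rho$. Therefore
$$\mathbb P_f(E_\rho,\ M\ge-\gamma L)\le e^{(1-\gamma)L}\,\mathbb P_{f^\rho}(\mathcal O).$$
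Also $\mathbb E_f\exp(-\gamma M/2-\gamma^2V/4)=1$, so
$$\mathbb P_f(E_\rho,\ M<-\gamma L)\le e^{-\gamma^2L/4}.$$
Inserting these two bounds into (8) proves the lemma. ∎

**Proof of Theorem 2.** We choose $f$ at random so that, at each scale, both a plain function and its perturbations are plausible.

Let $r_k=A^{-3k}$ for $k\ge3$. The bands $(r_k/A,A^2r_k]$ are disjoint. Draw $(\theta,b)$ uniformly from $[d,D)\times[0,1]$. Independently for each $k$, let $\omega_k=0$ with probability $1-1/\log k$, and otherwise draw $\omega_k$ with density $1/(\rho\log A)$ on $[r_k,Ar_k]$. Set $F''=\kappa$ on $(r_k/A,\omega_k/\lambda]$ whenever $\omega_k\ne0$ and $\lambda>0$, and set $F''=1$ elsewhere.

Write $\mathbb P$ for the joint law of $f$ and the trajectory. Let $\mathcal E_k$, $\mathcal O_k$ and $T_k^\pm$ correspond to $r=r_k$ and $L=\log k$.

Let $\Omega_k$ be the event that $\omega_k=0$ and that $(\theta-\rho,b+b_\rho)$ stays in $[d,D)\times[0,1]$ for every $\rho\in[r_k,Ar_k]$. Then $\mathbb P(\Omega_k)\to1$, and $f$ is $r_k$-plain on $\Omega_k$. Passing from $f$ to $f^\rho$ translates $(\theta,b)$ and sets $\omega_k=\rho$. Translations preserve Lebesgue measure, so
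$$\mathbb E\big[\mathbf 1_{\Omega_k}\mathbb E_\rho\mathbb P_{f^\rho}(\mathcal O_k)\big]\le\mathbb P(\mathcal O_k\mid\omega_k\ne0)\le(\log k)\,\mathbb P(\mathcal O_k).$$
Averaging Lemma 5 over $f$ now gives
$$\gamma\,\mathbb P(\mathcal E_k)\le k^{1-\gamma}(\log k)\,\mathbb P(\mathcal O_k)+o(1).\tag{9}$$

Few of the events $\mathcal O_k$ can occur together. Suppose $\mathcal O_k$ and $\mathcal O_l$ hold, with $k<l$ and witnessing rounds $t_k$ and $t_l$. Then
$$x_{t_l}-\theta\le Ar_l<\eta r_k<x_{t_k}-\theta.$$
Monotonicity forces $r_l^{-4}\le t_l<t_k\le T_k^+$, so $A^{12(l-k)}=O(\log k)$. Consequently, at most $O(\log\log n)$ of the events $\mathcal O_n,\dots,\mathcal O_{2n}$ occur on any trajectory. One of them therefore has probability $O(n^{-1}\log\log n)$, and (9) yields $\liminf_k\mathbb P(\mathcal E_k)=0$.

Choose $k_1<k_2<\cdots$ with $\sum_n\mathbb P(\mathcal E_{k_n})<\infty$. By Borel–Cantelli and Fubini, there is a fixed $f$ under which, almost surely, only finitely many $\mathcal E_{k_n}$ occur.

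On a trajectory with no overshoot, it follows that for all large $n$ some $T\in[T_{k_n}^-,T_{k_n}^+]$ has $R_T>c\sqrt{T\log k_n}$. On a trajectory with an overshoot, regret grows linearly and the same conclusion holds. On these intervals, $\log\log T=\log k_n+O(1)$. Running the argument with a slightly larger $c$ and taking $T_n=T_{k_n}^+$ proves the theorem. ∎

**Proof of Theorem 3.** Take $f(x)=(x-\theta)^2/2$ with $\theta=(d+D)/2$. Let $L=\log(1/\delta)$ and $r^4=64c^2L/(T-1)$, so that $T^+=T$. For $Q$ large, $f$ is $r$-plain, Lemma 5 applies, and $T^-\ge T/Q$. Since $\mathbb P_{f^\rho}(\mathcal O)\le\delta$,
$$\mathbb P_f(\mathcal E)+\mathbb P_f(\text{overshoot by round }T)\le\frac{\delta^\gamma+\delta^{\gamma^2/4}}\gamma+\delta\le\frac12.$$
Outside these two events, the stated inequality holds. ∎

Combining the upper and lower bounds gives the result announced in the introduction.

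**Corollary 2.** *Fix $\delta\in(0,1)$ and Gaussian noise. Let $c^*$ be the infimum of all $c$ for which some horizon-free monotone algorithm satisfies*
$$\mathbb P_f\Big(\limsup_{T\to\infty}\frac{R_T}{\sigma\sqrt{T\log\log T}}\le c\Big)\ge1-\delta\qquad\text{for all }f\in\mathcal S_\alpha.$$
*Then, for an absolute constant $C$ and every $\kappa\ge1$,*
$$\Big(1+\frac1{9\kappa}\Big)^{-1/2}\le\frac{c^*}{\sqrt{10}\,\kappa^{3/2}}\le1+C\kappa^{-1/15}.$$
*The same holds with $\mathcal C_\alpha$ in place of $\mathcal S_\alpha$.*

**Proof of Corollary 2.** Use Theorem 2 for the lower bound, and Theorem 1 with $m=\lceil3\kappa^{1/15}\rceil$ for the upper bound. ∎

Only this choice of $m$ uses $\kappa$. Any fixed $m$ attains the optimal order $\kappa^{3/2}$, and comes within a factor $1+O(1/m)$ of $\sqrt{10}$ as $\kappa\to\infty$.

## 5 The Convex Case

Algorithm 1 does not use $\alpha$, so it can be run on any smooth convex cost. It attains the best exponent there as well.

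**Theorem 4.** *Treat $m,\beta,\sigma,d,D,\delta$ as constants.*

1. *For every $f\in\mathcal C$, with probability at least $1-\delta$, Algorithm 1 never overshoots and $R_T=O(T^{4/5}\log^{1/5}T)$ for all $T\ge3$.*
2. *Under Gaussian noise, suppose a horizon-free monotone algorithm has $R_T=o(T)$ with probability at least $3/4$ on each $f\in\mathcal C$. Then for every $T$, there is $f\in\mathcal C$ on which $R_T=\Omega(T^{4/5})$ with probability at least $1/2$.*

**Proof of Theorem 4.** For part 1, Claims 1–4 apply. In (3), use $\int_0^{z_i}s^{-5}\le Ds(z_i)^{-5}$, $s\le\beta D$ and $i\le T$. This gives $s(z_i)^5=O(\log T/(t-t_0))$. Since $\Delta(x_t)\le Ds(z_i)$, summing over $t$ proves the bound.

For part 2, put
$$\ell=\frac{D-d}4,\qquad n=\Big\lceil\Big(\frac{\beta^2\ell^4T}{\sigma^2}\Big)^{1/5}\Big\rceil,\qquad w=\frac\ell n,\qquad g_z(x)=-\beta wx+\frac\beta2(x-z)_+^2.$$
The unique minimizer of $g_z$ is $z+w$. Let $f=g_{d+2\ell}$, and divide $(d,d+\ell]$ into $n$ intervals of length $w$. Under $f$, one of them, say $(z,z+w]$, receives at most $T/n$ of the first $T$ prices in expectation.

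Stop observing when the price first exceeds $z+w$, or at round $T$ if that is earlier. The functions $f$ and $g_z$ agree up to $z$ and differ by at most $\beta w^2/2$ on $(z,z+w]$. The Kullback–Leibler divergence of the stopped history under $f$ from that under $g_z$ is thus at most
$$\frac Tn\cdot\frac{\beta^2w^4}{8\sigma^2}\le\frac18.$$
Overshooting under $g_z$ causes linear regret, so $\mathbb P_{g_z}(x_T>z+w)\le1/4$. By Pinsker's inequality, $\mathbb P_f(x_T>z+w)\le1/2$. On the complementary event, $R_T\ge T\beta w\ell=\Omega(T^{4/5})$. ∎

## 6 Conclusion and Open Questions

Monotone price experimentation does not need a known horizon or a known curvature. For smooth, strongly convex costs, its optimal regret obeys an iterated-logarithm law with coefficient asymptotic to $\sqrt{10}\,\sigma\kappa^{3/2}$.

Several questions remain. For fixed $\kappa$, we determine $c^*$ only up to an absolute factor, and its exact value is open. The lower-order terms in Theorem 1 are large, and we have not tried to make the algorithm practical. Theorem 3 concerns algorithms that rarely overshoot, so it does not exclude lower expected regret at a known horizon when overshooting is allowed. Finally, it would be useful to obtain horizon-free guarantees for the multi-group model of [2].

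## A Useful lemmas

**Proof of Lemma 1.** The first assertions follow from convexity, smoothness and $f'(x^*)=0$. Under the PL inequality, $-(\sqrt\Delta)'=s/(2\sqrt\Delta)\ge\sqrt{\alpha/2}$ on $[0,x^*)$. Integrating gives $\Delta(x)\ge\alpha(x^*-x)^2/2$, and hence $s(x)\ge\alpha(x^*-x)$. Since $\Delta'=-s$,
$$\int_0^xs^{-5}dy\le\int_0^x(2\alpha\Delta)^{-3}s\,dy\le\int_{\Delta(x)}^\infty(2\alpha v)^{-3}dv=\frac1{16\alpha^3\Delta(x)^2}.\qquad∎$$

**Proof of Lemma 2.** For the first bound, iterate the conditional moment bound and apply Chernoff's inequality. For the second, let $Z=\xi_j/\sigma_j$ and let $N$ be an independent standard normal variable. Conditionally on the past,
$$\mathbb Ee^{Z^2/4}=\mathbb Ee^{ZN/\sqrt2}\le\mathbb Ee^{N^2/4}=\sqrt2.$$
Iterate this bound and apply Markov's inequality. ∎

**Proof of Lemma 4.** Call the integral $J_0$. If $\kappa=1$, then $\psi(z)=4/3-z$ and $J_0=1/18$, as required.

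Suppose $\lambda>0$. On $[1,\infty)$, $\psi$ differs by a constant from $\psi_0(z)=(\kappa-\lambda z)_+^2/(2\lambda)$. Hence
$$J_0=\int_1^\infty\psi_0^2z^{-5}dz-4\Big(\int_1^\infty\psi_0z^{-5}dz\Big)^2.$$
Put $p=\lambda/\kappa=1-1/\kappa$ and substitute $w=\kappa/z-\lambda$. This gives
$$\int_1^\infty\psi_0z^{-5}dz=\frac{3+p}{24\lambda\kappa},\qquad\int_1^\infty\psi_0^2z^{-5}dz=\frac1{4\lambda^2\kappa}\int_0^1\frac{w^4\,dw}{w+p(1-w)}.$$
With $v=p(1-w)$ we have $w+v\le1$, so
$$\frac{w^4}{w+v}=w^3-vw^2+v^2w-\frac{v^3w}{w+v}\le w^3-vw^2+v^2w-v^3w.$$
Integrating,
$$4\lambda^2\kappa J_0\le\frac14-\frac p{12}+\frac{p^2}{12}-\frac{p^3}{20}-\frac{(3+p)^2(1-p)}{36}=\frac{p^2(10-p)}{45}.$$
Therefore $J_0\le(9+1/\kappa)/(180\kappa^3)=1/(2c_\kappa^2)$. ∎

## B Necessity of the failure probability and the margin

**Proposition 1.** *Under Gaussian noise, every horizon-free monotone algorithm has the following two properties.*

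1. *Its expected regret is $\Omega(T)$ on some quadratic in $\mathcal S_\alpha$.*
2. *If the minimizer may be arbitrarily close to $0$, then its probability of sublinear regret is arbitrarily small on some quadratic of curvature $\alpha$.*

**Proof of Proposition 1.** Let $f_\theta(x)=\alpha(x^2/2-\theta x)$.

For part 1, fix $d\le\theta_1<z<\theta_2<D$. If, under $f_{\theta_2}$, the price almost surely never exceeds $z$, then regret is linear on $f_{\theta_2}$. Otherwise, the price exceeds $z$ by some fixed round with positive probability. The laws of finite histories under the two functions are mutually absolutely continuous, so the same is true under $f_{\theta_1}$. Expected regret is then linear on $f_{\theta_1}$.

For part 2, note that $f_\theta(0)=0$ for every $\theta$. So the law of the first positive price $X$ does not depend on $\theta$, where $X=\infty$ if there is no such price. Sublinear regret requires $0<X\le\theta$, and the probability of this tends to $0$ as $\theta\downarrow0$. ∎
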